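# Sparse Mahalanobis Center Classifiers: the Condition Number Is the Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse $\ell_2$-center classifier is trained exactly by ranking the entries of the centroid difference. For correlated features the natural criterion is the Mahalanobis distance, and ranking is then exact only for linear combinations of the features. In this paper we determine how well the original features can be selected in polynomial time. If the covariance matrix has condition number at most $\kappa$, then with $s\ge k$ features one can retain a fraction $\min\{1,s/(\kappa k)\}$ of the class separation given by the best $k$ features, up to an arbitrarily small loss. We prove that improving on this fraction by any constant is NP-hard, for every fixed $\kappa>1$ and every fixed ratio $s/k<\kappa$. In particular, the quasi-linear ranking rule, which ignores the covariance, has the best worst-case guarantee of any polynomial-time selector of $k$ features, unless P = NP. The result also proves, with the sharp constant and assuming only P ≠ NP, the conjecture of Axiotis and Sviridenko that sparse least squares requires a sparsity overhead linear in $\kappa$.

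## 1 Introduction

On large datasets, features are often selected by giving each one a score and keeping those that score highest. Calafiore and Fracastoro [5] showed that such a ranking solves the sparse training problem exactly for center classifiers with the $\ell_1$ or $\ell_2$ distance. They also treated the Mahalanobis distance by whitening the data, and noted that the features selected in this way are the transformed ones. The resulting classifier may therefore still read every original measurement. This leaves open what can be guaranteed for the original features, and whether a more expensive method can guarantee more than ranking does.

Selecting the original features is equivalent to sparse least squares, which is hard to solve and to approximate in general [15, 9]. The known positive results depend on a condition number $\kappa$. Ranking attains a fraction $1/\kappa$ of the optimal gain [6]. The optimal $k$-sparse value can be reached to accuracy $\epsilon$ with $O(\kappa k\log(1/\epsilon))$ features [17], and Axiotis and Sviridenko [2] reduced this number to $O(\kappa k)$. They conjectured that no polynomial-time method can improve the linear dependence on $\kappa$. Recently, Lin, Mirrokni and Woodruff [14] ruled out $O(\kappa^{1-\gamma}k)$ features for every fixed $\gamma>0$. Their result assumes a randomized exact-volume version of the Small-Set Expansion Hypothesis.

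In this paper we find the exact threshold, assuming only P ≠ NP. Our main result, Proposition 4, shows that a polynomial-time method using $gk$ features cannot guarantee more than the fraction $g/\kappa$ of the best $k$-feature separation. A convex relaxation followed by one ranking step attains this fraction for $1\le g\le\kappa$. Hence plain ranking is optimal when $g=1$, and reaching the optimal value requires a sparsity overhead of exactly $\kappa$.

The proof starts from the subspace form of Smooth Label Cover developed in [11, 4]. The new step is a linear encoding that turns a correct labeling into a $0/1$ vector. If no good labeling exists, it makes the whole subspace almost orthogonal to every $0/1$ vector of comparable weight. The encoding uses biased cubes [7] at many widely separated scales. Related uses of many scales appear in [12, 3].

## 2 Preliminaries on Mahalanobis center classifiers

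Let $x^{(1)},\dots,x^{(n)}\in\mathbb R^m$ be observations from two classes, with index sets $\mathcal J^\pm$, sizes $n_\pm$ and centroids $\bar x^\pm$. Let $\delta\doteq\bar x^+-\bar x^-$, and let $S\succ0$ be a covariance matrix. After a common rescaling of the features we assume
$$I\preceq S\preceq\kappa I. \tag{1}$$
All inputs to algorithms are rational. For $\mathcal D\subseteq\{1,\dots,m\}$, we write $\delta_{\mathcal D}$ and $S_{\mathcal D\mathcal D}$ for the corresponding subvector and principal submatrix, and $\mathbf 1_{\mathcal D}\in\mathbb R^m$ for the indicator vector of $\mathcal D$.

With $\|x\|_{S^{-1}}^2\doteq x^\top S^{-1}x$, the class centers $\theta^\pm$ are trained by minimizing
$$\frac1{n_+}\sum_{j\in\mathcal J^+}\|x^{(j)}-\theta^+\|^2_{S^{-1}}+\frac1{n_-}\sum_{j\in\mathcal J^-}\|x^{(j)}-\theta^-\|^2_{S^{-1}}. \tag{2}$$
A new observation $x$ is classified by the sign of
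$$\|x-\theta^-\|^2_{S^{-1}}-\|x-\theta^+\|^2_{S^{-1}}=\text{const}+2w^\top x,\qquad w\doteq S^{-1}(\theta^+-\theta^-).$$
The classifier thus reads feature $i$ exactly when $w_i\ne0$.

## 3 Sparse Mahalanobis center classifiers

**Definition 1 (Sparse Mahalanobis center classifier).** The sparse Mahalanobis centers are the minimizers of (2) subject to $\|S^{-1}(\theta^+-\theta^-)\|_0\le k$.

For fixed $w$, the best midpoint of the two centers is $(\bar x^++\bar x^-)/2$. The objective then equals $\frac12\|\delta-Sw\|^2_{S^{-1}}$ plus a constant. Training therefore amounts to maximizing
$$G(w)\doteq2\delta^\top w-w^\top Sw$$
over $k$-sparse vectors. The maximum of $G$ over the vectors supported in $\mathcal D$ is the *separation*
$$\operatorname{sep}(\mathcal D)\doteq\delta_{\mathcal D}^\top(S_{\mathcal D\mathcal D})^{-1}\delta_{\mathcal D},$$
which is the squared Mahalanobis distance between the centroids on the selected features. We set
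$$\operatorname{opt}_k\doteq\max_{|\mathcal D|\le k}\operatorname{sep}(\mathcal D).$$
For $S=I$ this is the sparse $\ell_2$-center problem of [5].

**Remark 1 (Equivalent forms).** The constraint $\|\theta^+-\theta^-\|_0\le k$ leads to the same problem with $(S,\delta)$ replaced by $(S^{-1},S^{-1}\delta)$. This replacement preserves the condition number, so our results hold for that constraint too. Also, $\|Mw-b\|_2^2=\|b\|_2^2-G(w)$ when $S=M^\top M$ and $\delta=M^\top b$. ⋆

## 4 Training the sparse Mahalanobis center classifier

From (1) we have
$$\|\delta_{\mathcal D}\|_2^2/\kappa\le\operatorname{sep}(\mathcal D)\le\|\delta_{\mathcal D}\|_2^2. \tag{3}$$
The ranking rule of [5] maximizes $\|\delta_{\mathcal D}\|_2$. This gives the following guarantee, known from [6].

**Proposition 1.** *The set $\mathcal D$ of indices of the $k$ largest entries of $|\delta|$ satisfies $\operatorname{sep}(\mathcal D)\ge\operatorname{opt}_k/\kappa$.*

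Suppose now that $s\ge k$ features are allowed. We combine the Boolean relaxation of [16] with a deterministic form of sparsification by sampling (see [17]). These tools are standard, but we give the argument because the constant matters here.

Let $\mathcal Y\doteq\{y\in[0,1]^m:\sum_iy_i\le k\}$. For $y\in\mathcal Y$ define
$$\mathcal R(y)\doteq\max_w\Big\{2\delta^\top w-w^\top(S-I)w-\sum_i\frac{w_i^2}{y_i}\Big\}, \tag{4}$$
where $w_i=0$, and the $i$th term is omitted, whenever $y_i=0$. The expression in braces is jointly concave in $(w,y)$, so $\mathcal R$ is concave. Since $\mathcal R(\mathbf 1_{\mathcal D})=\operatorname{sep}(\mathcal D)$, its maximum over $\mathcal Y$ is at least $\operatorname{opt}_k$.

Take $y\in\mathcal Y$ and the corresponding maximizer $w$ in (4). Let
$$h\doteq\min\{s/k,\kappa\},\qquad \lambda\doteq h/\kappa,\qquad p_i\doteq\min\{1,hy_i\},\qquad a_i\doteq\lambda w_i/p_i, \tag{5}$$
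with $a_i=0$ if $y_i=0$. Writing $\circ$ for the entrywise product, consider
$$\psi(\chi)\doteq2\delta^\top(a\circ\chi)+(a\circ\chi)^\top(\kappa I-S)(a\circ\chi)-\kappa\sum_ia_i^2\chi_i. \tag{6}$$
This function is convex, and it equals $G(a\circ\chi)$ when $\chi\in\{0,1\}^m$. Since $h\ge1$, we have $1/p_i-1\le(1/y_i-1)/h$. Using also $\lambda\le1$, we get
$$
\begin{aligned}
\psi(p)&=2\lambda\delta^\top w-\lambda^2w^\top Sw-\lambda^2\kappa\sum_iw_i^2\Big(\frac1{p_i}-1\Big)\\
&\ge\lambda\Big[2\delta^\top w-w^\top Sw-\sum_iw_i^2\Big(\frac1{y_i}-1\Big)\Big]=\lambda\,\mathcal R(y).
\end{aligned}
$$

The point $p$ lies in the polytope $\{\chi\in[0,1]^m:\sum_i\chi_i\le s\}$. Over this polytope, $\nabla\psi(p)^\top\chi$ is maximized by $\mathbf 1_{\mathcal D}$, where $\mathcal D$ indexes the $s$ largest positive entries of $\nabla\psi(p)$, or all positive entries if there are fewer. By convexity, $\operatorname{sep}(\mathcal D)\ge\psi(\mathbf 1_{\mathcal D})\ge\psi(p)$. This establishes the next result.

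**Proposition 2.** *Let $s\ge k$ and $\epsilon\in(0,1)$, and select $\mathcal D$ as follows:*

1. *Find $y\in\mathcal Y$ with $\mathcal R(y)\ge(1-\epsilon)\max_{\mathcal Y}\mathcal R$.*
2. *Form $p$ and $\psi$ according to (5) and (6).*
3. *Let $\mathcal D$ index the largest positive entries of $\nabla\psi(p)$, up to $s$ of them.*

*Then*
$$\operatorname{sep}(\mathcal D)\ge(1-\epsilon)\min\Big\{1,\frac{s}{\kappa k}\Big\}\operatorname{opt}_k.$$

**Remark 2 (Numerical complexity).** With $Y=\operatorname{diag}(y)$ and $u=(I+(S-I)Y)^{-1}\delta$, the maximizer in (4) is $w=Yu$, and $\partial\mathcal R/\partial y_i=u_i^2\le\kappa^2\|\delta\|_2^2$. The ellipsoid method [10] therefore performs Step 1 in time polynomial in the input size and in $\log(1/\epsilon)$. The rule of Proposition 1 needs only $O(mn+m\log k)$ operations and never forms $S$. ⋆

## 5 Optimality of the training guarantees

We now show that neither guarantee can be improved. We need an auxiliary result, which is a variant of the decoding arguments in [11, 4] and is proved in Section 8.1. We write the elements of $(\mathbb R^R)^\nu$ as $z=(z_1,\dots,z_\nu)$, with $z_v=(z_{v,1},\dots,z_{v,R})$.

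**Proposition 3 (Peaks in a subspace).** *For all constants $N\ge1$ and $\tau,\alpha\in(0,1)$, there is an integer $R$ for which the following problem is NP-hard. The input is a rational subspace $\mathcal H\subseteq(\mathbb R^R)^\nu$ such that, for each $z\in\mathcal H$, the sum $\sum_az_{v,a}$ does not depend on $v$. One must distinguish between two cases:*

- **(Y)** *Some $z\in\mathcal H$ has every $z_v$ equal to a standard basis vector.*
- **(N)** *For every $z\in\mathcal H$, fewer than $\alpha\nu$ indices $v$ satisfy both $\|z_v\|_2^2\le N$ and $\|z_v\|_\infty\ge\tau$.*

Fix rational constants $\kappa>1$, $g\ge1$ and $\eta>0$. Choose an integer $L$, and then an integer $K\ge2$, so large that
$$\sqrt{\frac{2g}L}+\frac{g\sqrt L}{K}+\sqrt{\frac2K}+\sqrt{\frac gK}+g^{3/4}\Big(\frac8K\Big)^{1/4}\le\sqrt\eta. \tag{7}$$
Let $q_\ell\doteq K^{-2\ell}$ for $\ell=1,\dots,L$. Take an instance $\mathcal H$ of Proposition 3 with
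$$N=K^{2L},\qquad\tau=1/K,\qquad\alpha=1/(NK),$$
and let $W\doteq N^R$.

**Definition 2 (Multiscale encoding).** The features are divided into blocks $(v,\ell)$, with $v\le\nu$ and $\ell\le L$. Block $(v,\ell)$ contains $1/q_\ell$ features for each $\xi\in\{1,\dots,N\}^R$, hence $W/q_\ell$ features in all. For $z\in(\mathbb R^R)^\nu$, the vector $Fz\in\mathbb R^m$ takes the value
$$\sum_{a=1}^Rz_{v,a}\,\mathbf 1\{\xi_a\le q_\ell N\}$$
at each feature of block $(v,\ell)$ associated with $\xi$.

Let $P$ be the orthogonal projector onto $\mathcal U\doteq F\mathcal H$, and define the training instance
$$\delta\doteq\mathbf 1,\qquad S\doteq P+\kappa(I-P),\qquad k\doteq\nu LW. \tag{8}$$
The numbers $L$, $N$ and $W$ are constants, and $m\le Nk$. The instance can thus be computed in polynomial time by rational linear algebra, and it satisfies (1).

**Case (Y).** If each $z_v$ is a standard basis vector, then $Fz$ is a $0/1$ vector with exactly $W$ ones in every block. Hence $Fz=\mathbf 1_{\mathcal D}$ with $|\mathcal D|=k$ and $S\mathbf 1_{\mathcal D}=\mathbf 1_{\mathcal D}$. It follows that $G(\mathbf 1_{\mathcal D})=k$, and (3) gives $\operatorname{opt}_k=k$.

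**Case (N).** Let $|\mathcal D|\le gk$. For $w$ supported in $\mathcal D$ we have $G(w)=2\mathbf 1_{\mathcal D}^\top w-w^\top Sw$. Maximizing this expression over all $w\in\mathbb R^m$ gives
$$\operatorname{sep}(\mathcal D)\le\mathbf 1_{\mathcal D}^\top S^{-1}\mathbf 1_{\mathcal D}\le\frac{|\mathcal D|}{\kappa}+\|P\mathbf 1_{\mathcal D}\|_2^2. \tag{9}$$
We claim that $\|P\mathbf 1_{\mathcal D}\|_2^2\le\eta k$. It suffices to show that
$$\mathbf 1_{\mathcal D}^\top Fz\le\sqrt\eta\,k\qquad\text{for all }z\in\mathcal H\text{ with }\|Fz\|_2^2=k. \tag{10}$$

Fix such a $z$, and let $\sigma$ be the common value of $\sum_az_{v,a}$. At a uniformly random feature of block $(v,\ell)$, the indicators $B_a=\mathbf 1\{\xi_a\le q_\ell N\}$ are independent Bernoulli variables with mean $q_\ell$. Write $Fz=\mu+f$, where on this block
$$\mu=q_\ell\sigma,\qquad f=\sum_az_{v,a}(B_a-q_\ell).$$
The vectors $\mu$ and $f$ are orthogonal, so both have squared norm at most $k$.

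The blocks with $\ell=1$ contribute $\nu Wq_1\sigma^2$ to $\|\mu\|_2^2$. Therefore $q_1\sigma^2\le L$, and
$$\mathbf 1_{\mathcal D}^\top\mu\le gk\,q_1|\sigma|\le gk\sqrt L/K. \tag{11}$$

We turn to $f$. The variable $B_a-q_\ell$ has variance $q_\ell(1-q_\ell)$ and fourth moment at most $q_\ell$. The restriction $f_{v,\ell}$ of $f$ to a block thus satisfies
$$\|f_{v,\ell}\|_2^2=W(1-q_\ell)\|z_v\|_2^2,\qquad \|f_{v,\ell}\|_4^4\le W\|z_v\|_2^2\big(\|z_v\|_\infty^2+3q_\ell\|z_v\|_2^2\big). \tag{12}$$
Summing the first relation over all blocks, and using $q_\ell\le1/2$, we obtain
$$L\sum_vW\|z_v\|_2^2\le2k. \tag{13}$$

We split the blocks into four groups and bound the contribution of each group to $\mathbf 1_{\mathcal D}^\top f$.

*(a) Blocks with $q_\ell\|z_v\|_2^2\ge K$.* Such a block has $W/q_\ell\le W\|z_v\|_2^2/K$ features. By (13), the group has at most $2k/K$ features. Since $\|f\|_2^2\le k$, the Cauchy–Schwarz inequality bounds its contribution by $k\sqrt{2/K}$.

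*(b) Blocks with $1/K<q_\ell\|z_v\|_2^2<K$.* Consecutive values of $q_\ell$ differ by a factor $K^2$, so there is at most one such block for each $v$. By (12) and (13), the squared norm of $f$ on the group is at most $2k/L$. Since $|\mathcal D|\le gk$, the contribution is at most $k\sqrt{2g/L}$.

*(c) Blocks with $q_\ell\|z_v\|_2^2\le1/K$ and $\|z_v\|_\infty\ge1/K$.* Here $\|z_v\|_2^2\le N$, so by (N) there are at most $\alpha\nu L$ such blocks. The squared norm of $f$ on the group is at most $\alpha\nu L\cdot WN=k/K$. The contribution is at most $k\sqrt{g/K}$.

*(d) Blocks with $q_\ell\|z_v\|_2^2\le1/K$ and $\|z_v\|_\infty<1/K$.* By (12), each such block has $\|f_{v,\ell}\|_4^4\le4W\|z_v\|_2^2/K$. By (13), these quantities add up to at most $8k/K$. Hölder's inequality bounds the contribution by $(gk)^{3/4}(8k/K)^{1/4}$.

Adding these four bounds to (11) and using (7) gives (10). Together with (9), this yields our main result.

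**Proposition 4 (Exact approximation threshold).** *Fix rational constants $\kappa>1$, $g\ge1$ and $\eta>0$. Given $k$ and a matrix $S$ with eigenvalues in $\{1,\kappa\}$, and with $\delta=\mathbf 1$, it is NP-hard to distinguish between the following cases:*

1. $\operatorname{opt}_k=k$;
2. *every set $\mathcal D$ of at most $gk$ features satisfies $\operatorname{sep}(\mathcal D)\le|\mathcal D|/\kappa+\eta k$.*

*Consequently, if $1\le g<\kappa$ and $\epsilon>0$, then unless P = NP no polynomial-time algorithm returns, on every instance satisfying (1), a set $\mathcal D$ with*
$$|\mathcal D|\le gk\qquad\text{and}\qquad\operatorname{sep}(\mathcal D)\ge\Big(\frac g\kappa+\epsilon\Big)\operatorname{opt}_k.$$

The last assertion follows by taking $\eta<\epsilon$, since the separation of the returned set can be computed exactly. For $g=1$ the bound matches Proposition 1, and for general $g$ it matches Proposition 2. The reduction is deterministic, so it also excludes randomized algorithms unless NP ⊆ BPP.

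**Remark 3 (Realization by data).** If $\kappa=\rho^2$ with $\rho$ rational, then $M\doteq P+\rho(I-P)$ is rational and $M^2=S$. Form the two classes by shifting the $2m$ points $\pm Me_i$ by $\mathbf 1/2$ and by $-\mathbf 1/2$, respectively. The centroid difference is $\mathbf 1$, and each class has empirical covariance $S/m$. The threshold therefore also holds when the covariance is estimated from the training data. ⋆

## 6 Consequences and extensions

### 6.1 Classification error

Consider two equally likely Gaussian classes with common covariance $S$ and mean difference $\delta$. The least error probability of any classifier that reads only the features in $\mathcal D$ is $\Phi\big(-\frac12\sqrt{\operatorname{sep}(\mathcal D)}\big)$, where $\Phi$ is the standard normal distribution function.

Fix $d>0$ and $\epsilon>0$, and multiply $\delta$ in (8) by a close rational approximation of $d/\sqrt k$. For small $\eta$, Proposition 4 shows that it is NP-hard to distinguish between the following cases:

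- some $k$ features give error at most $\Phi(-d/2)+\epsilon$;
- every classifier on any $gk$ features has error at least $\Phi\big(-\frac d2\sqrt{g/\kappa}\big)-\epsilon$.

For example, take $\kappa=25$, $d=5$ and $g=1$. Even if the model is known and some $k$ features give an error below $1\%$, it is NP-hard to find $k$ features that give an error below $30\%$.

### 6.2 Sparse least squares

Let $1\le g<\kappa$, and choose a rational $\rho$ with $g<\rho^2\le\kappa$. Apply Proposition 4 with $\rho^2$ in place of $\kappa$ and with $\eta=(1-g/\rho^2)/2$. Take $M$ as in Remark 3 and $b=M^{-1}\mathbf 1$, so that $\|Mw-b\|_2^2=\|b\|_2^2-G(w)$.

In the first case, some $k$-sparse vector has $G(w)=k$. In the second case, every $gk$-sparse vector has $G(w)\le(1-\eta)k$. Since $\|b\|_2^2\le m\le Nk$, the gap is at least $(\eta/N)\|b\|_2^2$. Taking $\epsilon_0=\eta/(2N)$ gives the second part of the following statement. The first part follows from Proposition 2, since $\operatorname{opt}_k\le\|b\|_2^2$.

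**Proposition 5.** *Fix $\kappa>1$. Given $M$, $b$ and $k$ with $I\preceq M^\top M\preceq\kappa I$, consider the task of finding $w$ such that*
$$\|Mw-b\|_2^2\le\min_{\|u\|_0\le k}\|Mu-b\|_2^2+\epsilon\|b\|_2^2.$$

1. *With $\|w\|_0\le\lceil\kappa k\rceil$, the task is solvable in time polynomial in the input size and in $\log(1/\epsilon)$.*
2. *For every $1\le g<\kappa$ there is a constant $\epsilon_0>0$ such that the task is NP-hard with $\|w\|_0\le gk$ and $\epsilon=\epsilon_0$.*

**Remark 4 (The Axiotis–Sviridenko conjecture).** The statements in [2, 14] use restricted condition numbers, for which $\|Mw\|_2^2/\|w\|_2^2$ is maximized and minimized over sparse vectors only. These never exceed the ordinary condition number. Proposition 5 therefore excludes any sparsity guarantee that is sublinear in a restricted condition number, as well as any linear guarantee with leading constant below one. ⋆

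### 6.3 Large condition numbers

So far $\kappa$ has been fixed as $m$ grows. A different reduction, given in Section 8.2, allows $\kappa$ to grow, at the price of an absolute constant factor.

**Proposition 6.** *There are absolute constants $c,\beta\in(0,1)$ with the following property. Given a 3-SAT formula of size $n$ and integers $t\ge1$ and $\kappa\ge2$, one can compute, in time polynomial in $n^t$ and $\log\kappa$, an instance satisfying (1) with $m=n^{O(t)}$ such that:*

1. *if the formula is satisfiable, then $\operatorname{opt}_k=k$;*
2. *otherwise, $\operatorname{opt}_s\le s/(c\kappa)$ for all $s\le\frac14(1-\beta)^{-t}k$.*

With $t$ constant, this shows that ranking is optimal up to an absolute factor however large $\kappa$ is, unless P = NP. Next, let $t$ be a large power of $\log n$, and let $\kappa=\lfloor(1-\beta)^{-t}\rfloor$. Then $\Omega(\kappa k)$ features remain necessary for $\kappa$ as large as $2^{(\log m)^{1-\epsilon}}$, for any fixed $\epsilon>0$, unless NP has quasi-polynomial-time algorithms.

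## 7 Conclusion

We have determined the best polynomial-time guarantee for selecting the original features of a Mahalanobis center classifier. Unless P = NP, for each fixed $\kappa$ this guarantee is the fraction $\min\{1,s/(\kappa k)\}$ of the optimal $k$-feature separation. When $s=k$ it is attained by ranking the centroid differences, so more expensive selectors can improve on ranking only on instances with further structure. The same threshold applies to sparse least squares, where the necessary and sufficient sparsity overhead is $\kappa$.

## 8 Appendix

### 8.1 Proof of Proposition 3

A Label Cover instance consists of a regular graph on $\nu$ vertices and a map $\pi_{e,v}:\{1,\dots,R\}\to\{1,\dots,R'\}$ for every edge $e$ and endpoint $v$. A labeling $(a_v)$ satisfies $e=(u,v)$ if $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$. We use the following form of the Smooth Label Cover theorem [11, 4], which originates in [13].

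> For every $\zeta>0$ there is an integer $d$ such that, for all $\gamma,\alpha>0$, there are $R$ and $R'$ for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\zeta$ of them, even when:
>
> (i) every fiber of every $\pi_{e,v}$ has at most $d$ elements;
>
> (ii) for every $v$ and all labels $a\ne a'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$;
>
> (iii) every set of at least $\alpha\nu$ vertices spans at least a fraction $\alpha^2/2$ of the edges.

Choose $\zeta=\frac{\alpha^2}4\big(\frac{\tau^2}{4N}\big)^2$, which determines $d$. Then let $r=16d^2N/\tau^2$ and $\gamma=\alpha^2/(4r^2)$. Define $\mathcal H$ by requiring that $\sum_az_{v,a}$ be the same for all $v$, and that
$$\sum_{a\in\pi_{e,u}^{-1}(j)}z_{u,a}=\sum_{a\in\pi_{e,v}^{-1}(j)}z_{v,a}\qquad\text{for every edge }e=(u,v)\text{ and every }j. \tag{14}$$
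A labeling that satisfies all edges gives a vector as in (Y).

Suppose that (N) fails for some $z\in\mathcal H$. Call $v$ *peaked* if $\|z_v\|_2^2\le N$ and $\|z_v\|_\infty\ge\tau$, so that at least $\alpha\nu$ vertices are peaked. For peaked $v$ let
$$A_v=\{a:|z_{v,a}|\ge\tau/2\},\qquad A'_v=\{a:|z_{v,a}|\ge\tau/(4d)\}.$$
Then $1\le|A_v|\le4N/\tau^2$ and $|A'_v|\le r$.

Call an edge *good* if both endpoints are peaked and $\pi_{e,v}$ is injective on $A'_v$ at each endpoint $v$. By (ii) and regularity, injectivity fails at a peaked endpoint on at most a fraction $2\cdot\frac{r^2}2\gamma=\alpha^2/4$ of the edges. By (iii), at least a fraction $\alpha^2/4$ of the edges are good.

Let $e=(u,v)$ be good. Pick $a$ with $|z_{v,a}|\ge\tau$, and let $j=\pi_{e,v}(a)$. By (i), the labels outside $A'_v$ contribute at most $\tau/4$ in modulus to the right side of (14). That side therefore has modulus at least $3\tau/4$. On the left side, the labels outside $A'_u$ also contribute at most $\tau/4$, and at most one label of $A'_u$ occurs. Hence some $a'\in A_u$ has $\pi_{e,u}(a')=j$.

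Now label each peaked $v$ independently and uniformly from $A_v$, and label the other vertices arbitrarily. Every good edge is satisfied with probability at least $(\tau^2/(4N))^2$. Some labeling thus satisfies at least a fraction $\zeta$ of the edges. Consequently, (N) holds whenever no such labeling exists. □

### 8.2 Proof of Proposition 6

We amplify a constant gap by a product construction, in the spirit of [1]. The additional point is to keep a Euclidean distance bound that does not deteriorate with the number of factors.

**The instance.** By [8], 3-SAT reduces in polynomial time to formulas with three distinct variables per clause and five occurrences per variable. Satisfiable inputs give satisfiable formulas. For unsatisfiable inputs, every assignment violates a fixed positive fraction of the clauses.

Add two fresh variables to each clause, and require that exactly three of the resulting five literals be true. Let $\nu$ be the total number of variables. In the satisfiable case, all these constraints can be met. In the other case, every assignment violates at least $\gamma\nu$ constraints on pairwise disjoint sets of variables, where $\gamma\in(0,1)$ now denotes an absolute constant.

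Let $\Omega=\{1,\dots,\nu\}\times\{0,1\}$ be the set of literals. For $z\in\mathbb R^\Omega$, put $y_v=z_{v,0}+z_{v,1}$. A *check* is one of the linear forms
$$y_u-y_v\quad(u\ne v),\qquad\qquad\sum_{i=1}^5z_{v_i,a_i}-\frac35\sum_{i=1}^5y_{v_i},$$
where $(v_i,a_i)$ are the literals of a constraint. The coefficient vector of each check has norm at most $2$.

Let $\mathcal V$ be the common kernel of the checks, and let $P$ be the orthogonal projector onto $\mathcal V^{\otimes t}\subseteq\mathbb R^{\Omega^t}$. Set $\delta=\mathbf 1$, $S=P+\kappa(I-P)$ and $k=\nu^t$. The indicator of the true literals of a satisfying assignment lies in $\mathcal V$, and its $t$th tensor power shows that $\operatorname{opt}_k=k$. From now on, assume that the formula is unsatisfiable, and put
$$\vartheta=\gamma/500,\qquad\beta=\gamma/100,\qquad C=2100/\gamma^2.$$

**One factor.** We claim that, if the entries of $z$ sum to $\nu$, there exist a family $\mathcal F$ of checks with disjoint supports and a vector $p$ vanishing on those supports such that
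$$0\le p\le|z|,\qquad\sum_\omega p_\omega+C\sum_{\varphi\in\mathcal F}|\varphi(z)|\ge\nu,\qquad\|p\|_2^2\le(1-\beta)\nu. \tag{15}$$
If some disjoint family has $\sum|\varphi(z)|\ge\nu/C$, we take $p=0$. Assume that there is no such family. Pairing the larger half of the $y_v$ with the smaller half shows that their total deviation from their median is less than $\nu/C$. Since their mean is $1$, it follows that
$$\sum_v|y_v-1|<2\nu/C. \tag{16}$$

By (16), fewer than $\nu/(C\vartheta)$ variables have $y_v>1+2\vartheta$, and fewer than $2\nu/(C\vartheta)$ have $y_v>1+\vartheta$. As $C\vartheta>3$, we can match each variable $v$ of the first kind with a distinct variable $v'$ having $y_{v'}\le1+\vartheta$. Let $\mathcal F$ consist of the checks $y_v-y_{v'}$. Each matched pair satisfies
$$y_v+y_{v'}\le(3+2/\vartheta)(y_v-y_{v'})\le C(y_v-y_{v'}).$$
For unmatched $v$ with $y_v>0$, set $p_{v,a}=y_v|z_{v,a}|/(|z_{v,0}|+|z_{v,1}|)$, and set $p=0$ elsewhere. The first two properties in (15) follow.

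For the third property, assign to each variable the value $a$ for which $|z_{v,a}|$ is larger. Call $v$ *decided* if $|y_v-1|\le1/20$ and $\min_a|z_{v,a}|\le1/20$. If a violated constraint has five decided variables, its check has modulus at least
$$1-5\cdot\tfrac35\big(\tfrac1{10}+\tfrac1{20}\big)>\tfrac12.$$
This can happen for fewer than $2\nu/C$ of the disjoint violated constraints. Hence more than $\gamma\nu-2\nu/C$ variables are undecided.

By (16), fewer than $40\nu/C$ variables have $|y_v-1|>1/20$. Also, fewer than $2\nu/(C\vartheta)$ variables are matched. This leaves at least $\gamma\nu/2$ unmatched variables with $y_v\ge19/20$ and $u_v\doteq\min_a|z_{v,a}|>1/20$. Each of them satisfies
$$2p_{v,0}p_{v,1}\ge y_v\cdot\frac{y_vu_v}{y_v+2u_v}>\frac1{25}.$$
Since $p_{v,0}+p_{v,1}\le1+2\vartheta$ for all $v$, we obtain
$$\|p\|_2^2\le(1+2\vartheta)^2\nu-\gamma\nu/50\le(1-\beta)\nu.$$

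**Several factors.** A *lifted check* on $\mathbb R^{\Omega^t}$ applies a check in one index while the other $t-1$ indices are held fixed. Let $H(x)$ be the maximum of $\sum|\varphi(x)|$ over families of lifted checks with disjoint supports. With $\lambda=(1-\beta)/\nu$, we show by induction on $t$ that
$$C\,H(x)\ge|\mathbf 1^\top x|\Big(1-\sqrt{\lambda^t\|x\|_0}\Big). \tag{17}$$
For $t=0$ both sides vanish. For $t\ge1$, we may rescale so that $\mathbf 1^\top x=\nu$, the case of zero sum being trivial.

Let $x_\omega$ be the slices of $x$ along the first index, and apply (15) to $z_\omega=\mathbf 1^\top x_\omega$. Use all lifts of $\mathcal F$ in the first index, together with an optimal family inside each slice that $\mathcal F$ does not touch. These supports are disjoint. The induction hypothesis, the bounds $0\le p\le|z|$ and $H\ge0$, and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
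C\,H(x)&\ge C\sum_{\varphi\in\mathcal F}|\varphi(z)|+\sum_\omega p_\omega\Big(1-\sqrt{\lambda^{t-1}\|x_\omega\|_0}\Big)\\
&\ge\nu-\|p\|_2\sqrt{\lambda^{t-1}\|x\|_0}\;\ge\;\nu\Big(1-\sqrt{\lambda^t\|x\|_0}\Big).
\end{aligned}
$$
This proves (17).

Finally, let $\|x\|_0\le s\le\frac14(1-\beta)^{-t}k$. By (17), $|\mathbf 1^\top x|\le2C\,H(x)$. In a disjoint family, at most $s$ lifted checks meet the support of $x$. Their coefficient vectors are mutually orthogonal, orthogonal to $\mathcal V^{\otimes t}$, and of norm at most $2$. Hence $H(x)\le2\sqrt s\,e$, where $e=\|(I-P)x\|_2$. We conclude that
$$G(x)\le8C\sqrt s\,e-\kappa e^2\le16C^2s/\kappa,$$
which is the assertion with $c=1/(16C^2)$. □

## References

[1] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 54(2):317–331, 1997.

[2] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.*, 22, 2021.

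[3] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5):495–519, 2006.

[4] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13(15):1–24, 2017.

[5] G. C. Calafiore and G. Fracastoro. Sparse $\ell_1$ and $\ell_2$ center classifiers. arXiv:1911.07320, 2019.

[6] A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[7] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.*, 162(1):439–485, 2005.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[9] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

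[11] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 12(1), 2016.

[12] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4):798–859, 2001.

[13] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *FOCS*, 2002.

[14] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[15] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 24(2):227–234, 1995.

[16] M. Pilanci, M. J. Wainwright, and L. El Ghaoui. Sparse learning via Boolean relaxations. *Math. Program.*, 151:63–87, 2015.

[17] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20(6):2807–2832, 2010.
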